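# Gaussian Width in Linear Bandits Is a Sum of Union Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret in linear bandits can be bounded by the Gaussian width of the arm set under an optimal design. The squared width can be far smaller than the $d\log|\mathcal X|$ paid by a union bound, and we ask where this saving comes from. In the example of Wagenmaker, Katz-Samuels and Jamieson, the arm set is a Cartesian product, so two union bounds do equally well. We show that, for the width governing their elimination algorithm under bandit feedback, all examples are essentially of this kind. Every combinatorial arm set lies in a Minkowski sum of $O(\log d)$ sets whose union bounds add up to its squared width, up to powers of $\log d$. With $q$ summands, the worst-case loss is $d^{1/(2q)}$, again up to logarithms. The proof rests on a dimension-free covering theorem for arbitrary finite arm sets. As an application, we extend Gaussian width regret bounds to arm sets that change over time, using a closed-form confidence interval.

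## 1 INTRODUCTION

In a stochastic linear bandit, a learner repeatedly picks an arm $x$ from a finite set $\mathcal X\subset\mathbb R^d$ and observes $x^\top\theta_*$ plus noise. To discard bad arms safely, the learner needs confidence intervals that hold for many arms at once. A union bound gives regret of order $\sqrt{dT\log|\mathcal X|}$.

Wagenmaker et al. (2021) replaced $d\log|\mathcal X|$ by the square of a Gaussian width, optimized over designs. Their example of a polynomial improvement under bandit feedback is a product of two Top-$k$ problems. One factor has high dimension and few arms, and the other has low dimension and many arms. A separate union bound for each factor recovers the whole improvement. This leads to our question: *does the Gaussian width ever save more than a few well-chosen union bounds?*

One might expect that it does. The width responds to approximate correlations at every scale, whereas a union bound sees only dimension and cardinality. We show that it does not, once the width is maximized over the subsets of arms that might survive elimination. Writing $\Gamma(\mathcal X)$ for this maximal squared width, we prove that every $\mathcal X\subseteq\{0,1\}^d$ satisfies

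$$\Gamma(\mathcal X)\ \approx\ \min_{\text{bases }f_1,\dots,f_d}\ \sum_{i=1}^d\log_2\big|\{(f_1^\top x,\dots,f_i^\top x):x\in\mathcal X\}\big|$$

up to powers of $\log d$. The usual union bound charges $\log|\mathcal X|$ to each of the $d$ directions. The width charges the $i$th direction only for the arms that the first $i$ directions can distinguish.

Our contributions are the following.

- We prove the formula above, with a version for real arm sets that allows a small perturbation of the arms.
- We show that, modulo a suitable subspace of dimension less than $r$, any finite arm set has covering number $(1/\epsilon)^{O((\Gamma+1)/r)}$ at relative scale $\epsilon$.
- We determine how much the width can save over $q$ union bounds. For $q=1$ the answer is $\sqrt d$, up to logarithms.
- We give an algorithm with regret $\widetilde O(\sqrt{(\Gamma+d)T})$ when the available arms are an arbitrary oblivious sequence of subsets of $\mathcal X$.

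## 2 PRELIMINARIES

Throughout, $d\ge2$, arm sets are finite and nonempty, and $c$ denotes a positive absolute constant that may change between occurrences. The notation $\widetilde O$ hides powers of $\log(dT)$. We put $J=\lfloor\log_2d\rfloor+1$. Norms of vectors are Euclidean, and $\dim\mathcal X$ is the affine dimension. For a subspace $E$, $|\mathcal X/E|$ is the number of translates of $E$ that meet $\mathcal X$. A *binary* arm set is a subset of $\{0,1\}^d$, and we identify its elements with their supports.

The Gaussian width of a finite set $S$ is $w(S)=\mathbb E\max_{s\in S}s^\top\eta$, where $\eta\sim\mathcal N(0,I)$. For a distribution $\lambda$ with full support on $\mathcal Y$, let $A_{\rm band}(\lambda)=\sum_y\lambda_yyy^\top$. For binary $\mathcal Y$, let $A_{\rm semi}(\lambda)$ be its diagonal part. Inverses are taken on the range. For $\mathfrak f\in\{{\rm band},{\rm semi}\}$, define

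$$\gamma_{\mathfrak f}(\mathcal Y)=\inf_\lambda w\big(A_{\mathfrak f}(\lambda)^{-1/2}\mathcal Y\big)^2,\qquad \Gamma_{\mathfrak f}(\mathcal X)=\max_{\emptyset\ne\mathcal Y\subseteq\mathcal X}\gamma_{\mathfrak f}(\mathcal Y).$$

We omit the subscript for bandit feedback, and write $G=\Gamma(\mathcal X)+1$. Both $\gamma$ and $\Gamma$ are invariant under invertible linear maps, since the covariances $y^\top A(\lambda)^{-1}y'$ are.

Wagenmaker et al. (2021) use two related quantities. Their planning algorithm is analyzed through $\bar\gamma$, the maximum of $\gamma$ over the sets of $\epsilon$-optimal arms. Their elimination algorithm is analyzed through $\bar\gamma_{\rm ae}$, the maximum of $\gamma$ over subsets containing the best arm. Thus

$$\gamma(\mathcal X)\le\bar\gamma\le\bar\gamma_{\rm ae}\le\Gamma(\mathcal X).$$

Every binary arm is the unique best arm for some $\theta_*\in[-1,1]^d$. For binary $\mathcal X$, therefore, $\Gamma(\mathcal X)$ is exactly the worst case of $\bar\gamma_{\rm ae}$ over $\theta_*$.

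## 3 MOTIVATING EXAMPLES

The cost of the best $q$ union bounds is

$$U_q(\mathcal X)=\min\Big\{\sum_{j=1}^q\dim(\mathcal X_j)\log_2|\mathcal X_j|\ :\ \mathcal X\subseteq\mathcal X_1+\dots+\mathcal X_q\Big\},$$

where the $\mathcal X_j$ are finite subsets of $\mathbb R^d$. The usual union bound is $U_1$.

The product example of Wagenmaker et al. (2021) chooses $\sqrt m$ of $m$ items, together with one of $m^{3/2}$ further items. Up to logarithms, $U_1$ is $d^{4/3}$, while both $\Gamma$ and $U_2$ are $d$. In general, however, no fixed number of union bounds suffices.

**Proposition 1.** *Let $d=2\cdot4^p$ with $p\ge1$. There is a binary $\mathcal X$ such that, for every $q\ge1$,*

$$\Gamma(\mathcal X)\le c\,d\log^2d,\qquad U_q(\mathcal X)\ge\frac{d^{1+1/(2q)}}{24q}.$$

The set is a union of cubes on disjoint coordinates, with many small cubes and few large ones. Theorem 3 will show that it is extremal for every $q$, up to logarithms.

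The next example explains why we maximize over subsets. A few informative arms can reduce $\gamma$ by improving the design, although adding arms never reduces any $U_q$.

**Proposition 2.** *Let $d$ be a power of four, and let $\mathcal X_0$ consist of the binary vectors with at most $\sqrt d$ ones. Then $\gamma(\mathcal X_0)\ge d^{3/2}/(4\pi)$, but adding at most $2d$ binary arms produces a set $\mathcal X$ with $\gamma(\mathcal X)\le c\,d\log d$.*

Both propositions are proved in Appendix C.

## 4 THE STRUCTURE OF THE GAUSSIAN WIDTH

### 4.1 Staged Union Bounds

For an orthonormal basis $f_1,\dots,f_d$, put

$$h_i=\log_2\big|\{(f_1^\top x,\dots,f_i^\top x):x\in\mathcal X\}\big|.$$

Let $U(\mathcal X)$ be the minimum of $\sum_ih_i$ over such bases. By Gram–Schmidt, allowing arbitrary bases gives the same minimum.

Divide the indices into blocks $I_j=\{i:2^j\le d+1-i<2^{j+1}\}$ for $0\le j<J$. For $i\in I_j$, let $b_i=\max_{l\in I_j}h_l$. The $h_i$ are nondecreasing. For $j\ge1$, the block $I_j$ precedes $I_{j-1}$ and is at most twice as large. Hence

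$$\sum_ib_i\le3\sum_ih_i.\tag{1}$$

Call a map $\varphi$ from a subset of $\mathcal X$ to $\mathbb R^d$ *triangular* if $\varphi_i(x)$ depends only on $f_1^\top x,\dots,f_i^\top x$. One union bound per block gives the following confidence interval.

**Proposition 3.** *Let $\varphi$ be triangular, and let $\xi$ be centered Gaussian with covariance at most $I$. For $u>0$, with probability at least $1-2Je^{-u}$,*

$$|\varphi(x)^\top\xi|\le\Big(2J\sum_i(b_i+u)\varphi_i(x)^2\Big)^{1/2}\quad\text{for all }x.$$

*Moreover, $\big(\mathbb E\max_x\varphi(x)^\top\xi\big)^2\le6J\max_x\sum_ib_i\varphi_i(x)^2$.*

### 4.2 Main Structure Theorem

Our main result says that, in the right basis, this elementary interval is as strong as the Gaussian width.

**Theorem 1.**

*(a) Every arm set $\mathcal X\subset\mathbb R^d$ satisfies $\Gamma(\mathcal X)\le18J\,U(\mathcal X)$.*

*(b) Every binary arm set satisfies $U(\mathcal X)\le c\,\Gamma(\mathcal X)\log^2d$.*

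*(c) For any $\mathcal X\subset\mathbb R^d$ and $\epsilon\in(0,1)$, there is a map $x\mapsto\tilde x$ with $\|x-\tilde x\|\le\epsilon\operatorname{diam}(\mathcal X)$ whose image satisfies $U(\widetilde{\mathcal X})\le c\,G\log d\,\log(d/\epsilon)$.*

For binary sets this is an approximate min–max theorem. A subset of arms certifies that $\Gamma$ is large, a basis certifies that it is small, and the best certificates nearly meet. Parts (b) and (c) follow from a covering theorem.

**Theorem 2.** *Let $\mathcal X\subset\mathbb R^d$, $r\ge1$ and $\epsilon\in(0,1/2]$. There are a subspace $E$ with $\dim E<r$ and a partition of $\mathcal X$ into at most $(1/\epsilon)^{cG/r}$ cells such that*

$$\operatorname{dist}(x-x',E)\le\epsilon\operatorname{diam}(\mathcal X)$$

*whenever $x,x'$ share a cell. If $\mathcal X$ is binary, there is also a subspace $E$ with $\dim E<r$ and $|\mathcal X/E|\le d^{\,cG/r}$.*

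The first bound does not involve $d$, and its exponent cannot be improved in general. A fine net of the ball in $\mathbb R^{2r}$ has $\Gamma\le cr^2$ by Proposition 3 of Wagenmaker et al. (2021), and by volume it needs at least $(c/\epsilon)^r$ cells.

**Key Theoretical Tools:** Sudakov's inequality bounds the logarithm of a covering number by a multiple of $1/\epsilon^2$. We improve this to $\log(1/\epsilon)$ by applying it repeatedly inside the cells already constructed. The main difficulty is that there may be exponentially many cells, each with its own design, while all must share one subspace. A dimension-free Helly argument supplies that subspace. A log-determinant potential then prevents the discarded dimensions from accumulating across steps. For binary arms, integrality turns the approximate structure into an exact one. The proofs are in Appendices A and B.

### 4.3 The Number of Union Bounds

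**Theorem 3.** *For every binary $\mathcal X$ and $q\ge1$,*

$$\frac{\Gamma(\mathcal X)}{18Jq}\le U_q(\mathcal X)\le c\,q\,d^{1/(2q)}\,\Gamma(\mathcal X)\log d.$$

Taking $q=J$ answers the question in the introduction: logarithmically many union bounds always match $\Gamma$ up to powers of $\log d$. For $q\le J$, Proposition 1 shows that the factor $d^{1/(2q)}$ is necessary. In particular, the largest possible improvement of $\sqrt{\Gamma T}$ over $\sqrt{U_1T}$ is $d^{1/4}$, up to logarithms. The product example achieves $d^{1/6}$.

### 4.4 Down-Closed Families and Semi-Bandit Feedback

A binary set is *down-closed* if every subset of an arm is an arm. Forests, matchings and knapsack solutions are examples. For these families, the basis can be taken to be an ordering of the coordinates, and maximizing over subsets is unnecessary. Let $\operatorname{rk}(S)=\max_{x\in\mathcal X}|x\cap S|$, and define

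$$\operatorname{LO}(\mathcal X)=\min_{\text{permutations }\sigma}\ \sum_{i=1}^d\operatorname{rk}(\{\sigma_1,\dots,\sigma_i\}).$$

**Proposition 4.** *For down-closed $\mathcal X$ and either feedback type,*

$$\frac{\operatorname{LO}(\mathcal X)}{2\pi}\le\gamma_{\mathfrak f}(\mathcal X)\le\Gamma_{\mathfrak f}(\mathcal X)\le c\operatorname{LO}(\mathcal X)\log^2d.$$

Thus one combinatorial quantity determines $\bar\gamma$ and $\bar\gamma_{\rm ae}$ on these families, for both feedback types and every $\theta_*$. Without down-closure, Theorem 1(b) does not extend to semi-bandit feedback.

**Proposition 5.** *For $\mathcal X_0$ as in Proposition 2, the set $\mathcal X=\{\mathbf 1-x:x\in\mathcal X_0\}$ has $\Gamma_{\rm semi}(\mathcal X)\le c\,d\log d$ and $U(\mathcal X)\ge c\,d^{3/2}/\log d$.*

### 4.5 Regret with Changing Arm Sets

Let $\mathcal X\subset[-1,1]^d$ be known, and let $\theta_*\in[-1,1]^d$ be unknown. In round $t$ the learner sees a nonempty set $\mathcal X_t\subseteq\mathcal X$, picks $x_t\in\mathcal X_t$, and observes $y_t=x_t^\top\theta_*+\eta_t$ with independent standard Gaussian noise. The sequence $(\mathcal X_t)$ is arbitrary but fixed before play. The regret is

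$$\mathcal R_T=\sum_{t=1}^T\max_{x\in\mathcal X_t}(x-x_t)^\top\theta_*.$$

Let $\Delta_{\max}\le2d$ be a known upper bound on $\max_{x,x'\in\mathcal X}(x-x')^\top\theta_*$.

The learner cannot execute a chosen design here, because the arms it requires may be unavailable. Proposition 3, however, applies to every design. We insert it into the layered scheme of Auer (2002) and Chu et al. (2011).

**Algorithm 1.** If $\mathcal X$ is binary, set $\tilde x=x$. Otherwise use Theorem 1(c) with $\epsilon=1/(2d\sqrt T)$. Work in a basis attaining $U(\widetilde{\mathcal X})$, with weights $b_i$ as in Section 4.1. Given $\delta\in(0,1)$, put

$$\epsilon_\ell=(\Delta_{\max}+2)2^{-\ell},\qquad \bar\ell=\big\lceil\log_2\big((\Delta_{\max}+2)\sqrt T\big)\big\rceil,\qquad u=\log(2J\bar\ell T/\delta).$$

Each level $\ell\le\bar\ell$ keeps an initially empty set $\Psi_\ell$ of rounds, and computes

$$V_\ell=\frac Id+\sum_{s\in\Psi_\ell}\tilde x_s\tilde x_s^\top,\qquad \hat\theta_\ell=V_\ell^{-1}\sum_{s\in\Psi_\ell}\tilde x_sy_s.$$

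Let $V_\ell=L_\ell L_\ell^\top$ be the Cholesky factorization, with $L_\ell$ lower triangular, and set

$$\operatorname{CB}_\ell(x)=\Big(8J\sum_i(b_i+u)(L_\ell^{-1}\tilde x)_i^2\Big)^{1/2}.$$

In round $t$, start with $S=\mathcal X_t$. For $\ell=1,\dots,\bar\ell$:

1. If some $x\in S$ has $\operatorname{CB}_\ell(x)>\epsilon_\ell$, play the first such arm in a fixed ordering, add $t$ to $\Psi_\ell$, and end the round.
2. Otherwise, delete every $x\in S$ with $\max_{x'\in S}(\tilde x'-\tilde x)^\top\hat\theta_\ell>2\epsilon_\ell$.

If no arm has been played, play any remaining arm.

**Theorem 4.** *With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathcal R_T\le\widetilde O\Big(\sqrt{\big(\Gamma(\mathcal X)+d\log(2/\delta)\big)T}+d(1+\Delta_{\max})\Big).$$

*If $\mathcal X$ is binary and every nonzero gap to the best available arm is at least $\Delta_{\min}$, the square root can be replaced by $(\Gamma(\mathcal X)+d\log(2/\delta))/\Delta_{\min}$.*

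The proof is in Appendix D. On the set of Proposition 1, the leading term is $\widetilde O(\sqrt{dT})$, whereas a single union bound gives $\widetilde O(d^{3/4}\sqrt T)$.

## 5 DISCUSSION AND PRIOR ART

| | Prior art | This paper |
|---|---|---|
| Largest $U_1/\Gamma$, binary arms | at least $d^{1/3}$ | $d^{1/2}$ |
| Largest $U_q/\Gamma$, binary arms, $q\le J$ | — | $d^{1/(2q)}$ |
| Regret for arbitrary oblivious $\mathcal X_t\subseteq\mathcal X$ | $\sqrt{d\min\{d,\log\lvert\mathcal X\rvert\}T}$ | $\sqrt{(\Gamma+d)T}$ |

*Table 1: Bandit feedback, omitting logarithms and lower-order terms.*

**Gaussian Width in Bandits:** Katz-Samuels et al. (2020) combined experimental design with Gaussian width for pure exploration. Wagenmaker et al. (2021), the closest work to ours, brought the approach to regret. Their bound $\gamma\le c\,d\min\{d,\log|\mathcal X|\}$ applies to every subset, so our entry in the last row of Table 1 is never worse than the earlier one, up to logarithms. Maiti et al. (2026) show that the width determines the complexity of non-adaptive $\epsilon$-best arm identification, and that adaptivity can improve on it polynomially. Chandak et al. (2026) give width bounds in the presence of offline data. To our knowledge, no earlier work derives a decomposition of the arms from a bound on the design width. Our results concern the widths of Section 2, and do not cover the gap-weighted widths used in instance-dependent pure exploration.

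**Changing Arm Sets:** The standard bounds are $\widetilde O(d\sqrt T)$ (Abbasi-Yadkori et al., 2011) and $\widetilde O(\sqrt{dT\log K})$ for oblivious sets of at most $K$ arms (Li et al., 2019, building on Auer, 2002, and Chu et al., 2011). The layering in Algorithm 1 and its independence argument come from this line of work. Our changes are the weighted Cholesky interval and the corresponding weighted potential. Jin (2026) shows that adaptively chosen sets can be polynomially harder than oblivious ones.

**Geometry and Design:** Talagrand (1987) characterizes Gaussian width in a fixed metric through nested partitions. In our problem the metric is chosen again for every subset, and the conclusion concerns linear dimension and cardinality. Maximizing over subsets to obtain an approximate min–max theorem has a precedent in hereditary discrepancy (Matoušek et al., 2020). The Helly theorem in Lemma 2 is due to Adiprasito et al. (2020), and we include its short proof. Our design arguments adapt Kiefer and Wolfowitz (1960). Weighted determinant criteria for nested models appear in Dette (1990). The quantity $\operatorname{LO}$ is an instance of the minimum linear ordering problem (Iwata et al., 2012).

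**Limitations:** We do not know the optimal powers of $\log d$ in Theorem 1. We give no running-time guarantee for finding the basis, and Algorithm 1 enumerates the available arms. Theorem 4 is an upper bound only.

## A Gaussian Width Bounds

We use the following standard facts for a finite set $S$ and matrices $M,N$ (Vershynin, 2018, Chapter 7).

- **Basic properties.** Width is monotone under inclusion and invariant under translation. Also $w((M+N)S)\le w(MS)+w(NS)$ and $w(S)\ge\operatorname{diam}(S)/\sqrt{2\pi}$.
- **Sudakov–Fernique.** If $\|Mv\|\le\|Nv\|$ for all $v\in S-S$, then $w(MS)\le w(NS)$.
- **Sudakov's inequality.** For $a>0$, the set $S$ is covered by at most $\exp(c\,w(S)^2/a^2)$ balls of radius $a$.

**Lemma 1.** *We have $\dim\mathcal X\le2\pi G$. If $\mathcal X$ is binary and $|\mathcal X|\ge2$, then $G\le(1+2\pi)\Gamma(\mathcal X)$.*

*Proof.* Suppose $\mathcal Y$ consists of $n\ge2$ linearly independent arms. The vectors $A(\lambda)^{-1/2}y$ are orthogonal with squared lengths $1/\lambda_y$, one of which is at least $n$. The diameter bound gives $\gamma(\mathcal Y)\ge n/(2\pi)$. This proves the first claim when $\dim\mathcal X\ge2$, and otherwise it follows from $G\ge1$.

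Two distinct binary arms are either linearly independent or of the form $\{0,y\}$. In the second case, $\|A(\lambda)^{-1/2}y\|\ge1$. Either way, $\Gamma(\mathcal X)\ge1/(2\pi)$. ∎

**Proof of Proposition 3.** Write $b^{(j)}$ for the common value of $b_i$ on $I_j$. The subvector $\varphi_{I_j}(x)$ takes at most $2^{b^{(j)}}$ values. Let $M_j$ be the maximum of $|v^\top\xi_{I_j}|/\|v\|$ over its nonzero values $v$, or zero if there are none. A union bound gives

$$\mathbb P\big(M_j^2>2(b^{(j)}+u)\big)\le2e^{-u}.$$

The first claim follows from $|\varphi(x)^\top\xi|\le\sum_jM_j\|\varphi_{I_j}(x)\|$ and Cauchy–Schwarz.

A block with $b^{(j)}=0$ contributes a centered variable that does not depend on $x$, so it does not affect the expected maximum. Every other block has $b^{(j)}\ge1$, and integrating the tail gives $\mathbb EM_j^2\le2b^{(j)}+4\le6b^{(j)}$. Summing over these blocks,

$$\sum_jM_j\|\varphi_{I_j}(x)\|\le\Big(\sum_j\frac{M_j^2}{b^{(j)}}\Big)^{1/2}\Big(\sum_ib_i\varphi_i(x)^2\Big)^{1/2}.$$

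Maximize over $x$, take expectations, and apply Jensen's inequality. ∎

**Proof of Theorem 1(a).** Fix an orthonormal basis and a subset $\mathcal Y$. Regard $f_i$ as the function $y\mapsto f_i^\top y$ on $\mathcal Y$. Let $\mathcal I$ be the set of indices for which this function is not a linear combination of its predecessors.

For $i\in\mathcal I$, let $s_i(\lambda)>0$ be the squared $L^2(\lambda)$ distance from $f_i$ to the span of its predecessors, and let $\varphi_i$ be the normalized residual. Set $\varphi_i=0$ for $i\notin\mathcal I$. Then $\varphi$ is triangular. Its nonzero components form an orthonormal basis of the linear functions on $\mathcal Y$, so

$$\varphi(y)^\top\varphi(y')=y^\top A(\lambda)^{-1}y'.$$

Hence the processes $\varphi(y)^\top\eta$ and $y^\top A(\lambda)^{-1/2}\eta$ have the same law. Differentiating the least squares problem that defines $s_i$ gives $\partial\log s_i/\partial\lambda_y=\varphi_i(y)^2$.

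For $\tau>0$, maximize

$$\sum_{i\in\mathcal I}b_i\log s_i(\lambda)+\tau\sum_y\log\lambda_y$$

over distributions with full support. A maximizer exists because the $s_i$ are bounded above. At the maximizer, $\sum_ib_i\varphi_i(y)^2+\tau/\lambda_y$ does not depend on $y$. Averaging with respect to $\lambda$ shows that

$$\max_{y\in\mathcal Y}\sum_ib_i\varphi_i(y)^2\le\sum_ib_i+\tau|\mathcal Y|.\tag{2}$$

Apply Proposition 3 and (1), and let $\tau\to0$. This gives $\gamma(\mathcal Y)\le18J\sum_ih_i$. ∎

The same argument applies to semi-bandit feedback when the basis is an ordering of the coordinates. Let $\mathcal I$ be the set of coordinates used by $\mathcal Y$, and take $s_i=\sum_y\lambda_yy_i$ and $\varphi_i(y)=y_i/\sqrt{s_i}$. The covariance and derivative identities hold with $A_{\rm semi}$. Thus (2) holds for any nonnegative weights, and

$$\Gamma_{\rm semi}(\mathcal X)\le18J\sum_ih_i\quad\text{for every ordering of the coordinates.}\tag{3}$$

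## B Structure Theorem Proofs

We first find one projection that serves arbitrarily many cells.

**Lemma 2.** *Let $(\mathcal Y_a)$ be a finite family of nonempty subsets of $\mathcal X$, each of diameter at most $\sqrt D$. For every integer $n\ge1$, there is an orthogonal projection $\Pi$ with $\dim\ker\Pi\le8n$ such that*

$$w(\Pi\mathcal Y_a)\le2\sqrt{DG/n}+2\sqrt{2D}\quad\text{for all }a.$$

*Proof.* Fix a base point $y_a\in\mathcal Y_a$ for each $a$. In the space of symmetric matrices with the Frobenius norm, consider the closed convex sets

$$K_a=\big\{P:\ w((I-P)\mathcal Y_a)\le\sqrt{DG/n}\big\}.$$

**Step 1: Any $n$ of these sets share a point of small norm.** Let $\mathcal Y$ be a union of at most $n$ of the $\mathcal Y_a$. Since $\gamma(\mathcal Y)<G$, some design on $\mathcal Y$ has a matrix $A$ with $w(A^{-1/2}\mathcal Y)\le\sqrt G$.

Let $Q$ be the orthogonal projection whose kernel is spanned by the corresponding base points. Then $\|Qy\|^2\le D$ for all $y\in\mathcal Y$, so $\operatorname{tr}(QAQ)\le D$. At most $n$ eigenvalues of $QAQ$ exceed $D/n$. Removing their eigenvectors from the range of $Q$ gives a projection $Q'$ with

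$$\dim\ker Q'\le2n,\qquad\|Q'A^{1/2}\|_{\rm op}^2=\|Q'AQ'\|_{\rm op}\le D/n.$$

On $\mathcal Y$ we have $Q'y=(Q'A^{1/2})A^{-1/2}y$. Sudakov–Fernique therefore gives $w(Q'\mathcal Y)\le\sqrt{DG/n}$. So $I-Q'$ lies in each of the chosen sets $K_a$, and $\|I-Q'\|_F^2\le2n$.

**Step 2: One point is close to all the sets.** Start with $P_0=0$. If some $K_{a_{t+1}}$ is at distance more than $\sqrt2$ from $P_t$, let $P_{t+1}$ be the point of least norm in $K_{a_1}\cap\dots\cap K_{a_{t+1}}$. By Step 1, this point exists and has squared norm at most $2n$ whenever $t+1\le n$.

The point $P_{t+1}$ belongs to a convex set whose point of least norm is $P_t$. Hence

$$\|P_{t+1}\|_F^2\ge\|P_t\|_F^2+\|P_{t+1}-P_t\|_F^2>\|P_t\|_F^2+2.$$

The process must therefore stop before completing $n$ steps. We obtain $P$ with $\|P\|_F^2\le2n$, and for each $a$ a point $P^a\in K_a$ with $\|P-P^a\|_F\le\sqrt2$.

**Step 3: Pass to a projection.** Translating by $y_a$ gives

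$$w((P^a-P)\mathcal Y_a)\le\sqrt D\ \mathbb E\|(P^a-P)\eta\|\le\sqrt{2D}.$$

Thus $w((I-P)\mathcal Y_a)\le\sqrt{DG/n}+\sqrt{2D}$. At most $8n$ eigenvalues of $P$ exceed $1/2$. Let $\Pi$ project onto the span of the other eigenvectors. Then $\|\Pi v\|\le2\|(I-P)v\|$ for every $v$, and Sudakov–Fernique completes the proof. ∎

For a partition $\mathcal P$ of $\mathcal X$, let $Z(\mathcal P)$ be the set of differences of points in a common cell. Define the potential

$$\Phi(\mathcal P)=\max\big\{\log\det(I+\Sigma):\ \Sigma\in\operatorname{conv}\{zz^\top:z\in Z(\mathcal P)\}\big\}\ge0.$$

For a maximizer $\Sigma$, put $V=I+\Sigma$ and $D(\mathcal P)=\operatorname{tr}(V^{-1}\Sigma)$. First-order optimality and Lemma 1 give

$$z^\top V^{-1}z\le D(\mathcal P)\ \ \text{for all }z\in Z(\mathcal P),\qquad D(\mathcal P)\le\operatorname{rank}\Sigma\le2\pi G.\tag{4}$$

**Lemma 3.** *Suppose $D=D(\mathcal P)\ge800$. Each cell can be split into at most $\exp(cG/D)$ pieces so that the resulting partition satisfies $\Phi(\mathcal P')\le\Phi(\mathcal P)-D/2$.*

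*Proof.* Put $\alpha=1/100$ and $n=\lfloor\alpha D/8\rfloor$. Then $n\ge1$ and $n\ge\alpha D/16$. By (4), the images of the cells under $V^{-1/2}$ have diameter at most $\sqrt D$. Since $\Gamma(V^{-1/2}\mathcal X)=\Gamma(\mathcal X)$, Lemma 2 and (4) give a projection $\Pi$ with

$$\dim\ker\Pi\le\alpha D,\qquad w(\Pi V^{-1/2}\mathcal Y)^2\le cG\quad\text{for every cell }\mathcal Y.$$

Apply Sudakov's inequality with radius $\sqrt{\alpha D}/2$. It splits each cell into at most $\exp(cG/D)$ pieces such that $\|\Pi V^{-1/2}z\|^2\le\alpha D$ for every $z\in Z(\mathcal P')$.

Let $M=\Pi+\alpha(I-\Pi)$. Since $Z(\mathcal P')\subseteq Z(\mathcal P)$, (4) gives $z^\top V^{-1/2}MV^{-1/2}z\le2\alpha D$ for these $z$. Let $\Sigma'$ attain $\Phi(\mathcal P')$, and put $S=V^{-1/2}(I+\Sigma')V^{-1/2}$. Using $M\preceq I$ and $\operatorname{tr}V^{-1}=d-D$, we obtain

$$\operatorname{tr}(MS)\le d-D+2\alpha D.$$

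The inequality $\log\det(MS)\le\operatorname{tr}(MS)-d$ now yields

$$\Phi(\mathcal P')-\Phi(\mathcal P)=\log\det S\le-D+2\alpha D+\alpha D\log(1/\alpha)\le-D/2.\qquad∎$$

**Proof of Theorem 2.** We may assume $|\mathcal X|\ge2$. Suppose first that $r\ge1600$, and rescale so that $\operatorname{diam}(\mathcal X)^2=r/\epsilon^2$. Starting from the partition with one cell, apply Lemma 3 until $D(\mathcal P)<r/2$. The process ends because $\Phi$ is nonnegative and decreases by at least $r/4$ at each step.

**The final subspace.** Let $E$ be spanned by the eigenvectors of the final $\Sigma$ with eigenvalue at least one. Each contributes at least $1/2$ to $D$, so $\dim E\le2D<r$. On $E^\perp$ we have $V^{-1}\succeq I/2$. By (4), every difference within a cell satisfies

$$\operatorname{dist}(z,E)^2\le2D<r=\epsilon^2\operatorname{diam}(\mathcal X)^2.$$

**The number of cells.** For $s\ge0$, convexity of $v\mapsto-\log(1-(1-\epsilon^2)v)$ on $[0,1]$, used at $v=s/(1+s)$, gives

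$$\log(1+s)=\log\frac{1+s}{1+\epsilon^2s}+\log(1+\epsilon^2s)\le\frac{2s}{1+s}\log\frac1\epsilon+\epsilon^2s.$$

Sum over the eigenvalues of $\Sigma$, whose trace is at most $r/\epsilon^2$. At every step $t$ before termination we have $D_t\ge r/2$, and so

$$\Phi_t\le2D_t\log(1/\epsilon)+r\le\kappa D_t,\qquad\kappa=2+2\log(1/\epsilon).$$

Thus $D_t\ge g(\Phi_t)$ for the nondecreasing function $g(s)=\max\{r/2,s/\kappa\}$. By Lemma 3,

$$\sum_t\frac1{D_t}\le2\sum_t\frac{\Phi_t-\Phi_{t+1}}{g(\Phi_t)^2}\le2\int_0^\infty\frac{ds}{g(s)^2}=\frac{8\kappa}r.$$

The logarithm of the number of cells is at most $cG\sum_t1/D_t\le cG\log(1/\epsilon)/r$.

**Small $r$.** If $1\le r<1600$, use the result just proved with parameters $1600$ and $\epsilon/2$. Split each cell further so that its projection onto $E$ has diameter at most $\epsilon\operatorname{diam}(\mathcal X)/2$. By volume, $(c/\epsilon)^{1600}$ pieces suffice. The new cells have diameter at most $\epsilon\operatorname{diam}(\mathcal X)$. Since $G/r\ge1/1600$, the claim holds with the zero subspace and a larger absolute constant.

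**Binary arms.** Apply the general statement with $\epsilon=d^{-2}$ and dimension parameter $\max\{1,r/2\}$. It gives a subspace $E'$ whose dimension $s$ satisfies $2s<r$. Every difference within a cell is an integer vector of length at most $\sqrt d$, at distance at most $d^{-3/2}$ from $E'$.

Let $E$ be the span of these differences. Choose a basis of $k=\dim E$ of them as the columns of a matrix $B$. Then $\det(B^\top B)$ is a positive integer. Also $\|B\|_F\le d$, and $B$ is within Frobenius distance $1/d$ of a matrix of rank at most $s$. If $k>s$, multiplying the singular values gives

$$1\le\det(B^\top B)^{1/2}\le d^{\,s}d^{-(k-s)}.$$

Hence $k\le2s<r$ in all cases. Each cell lies in a translate of $E$, and there are at most $d^{\,cG/r}$ cells. ∎

**Proof of Theorem 1(b) and (c).** For $0\le j<J$, apply Theorem 2 with $r=2^j$. In case (b), use the exact version, with cells given by the translates, and put $\beta=\log d$. In case (c), use accuracy $\epsilon/d$ and put $\beta=\log(d/\epsilon)$. We obtain subspaces $E_j$ with $\dim E_j<2^j$, and partitions with at most $\exp(cG\beta2^{-j})$ cells. Let $\pi_j(x)$ be a fixed representative of the level-$j$ cell of $x$.

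Put $H_j=E_0+\dots+E_j$ for $j<J$, and $H_J=\mathbb R^d$. Then $H_0=\{0\}$ and $\dim H_j<2^{j+1}$. Let $P_j$ project onto $H_{j+1}\cap H_j^\perp$. These projections are mutually orthogonal and sum to $I$, and $P_j$ vanishes on $E_j$. Define

$$\tilde x=\sum_{j=0}^{J-1}P_j\pi_j(x).$$

In case (b), $\tilde x=x$. In case (c), $\|x-\tilde x\|\le\sqrt J(\epsilon/d)\operatorname{diam}(\mathcal X)\le\epsilon\operatorname{diam}(\mathcal X)$.

Concatenate orthonormal bases of the ranges of $P_{J-1},\dots,P_0$, in that order. If $f_i$ is in the range of $P_j$, the first $i$ coordinates of $\tilde x$ are determined by the cells of $x$ at levels $j,\dots,J-1$. Summing a geometric series gives $h_i\le cG\beta2^{-j}$. There are fewer than $2^{j+2}$ such indices, so $U(\widetilde{\mathcal X})\le cG\beta J$.

This proves (c). Part (b) follows from Lemma 1 when $|\mathcal X|\ge2$, and both of its sides vanish when $|\mathcal X|=1$. ∎

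**Proof of Theorem 3.** For the lower bound, order an optimal decomposition by decreasing dimension. Let $H_j=\sum_{l\ge j}\operatorname{span}(\mathcal X_l-\mathcal X_l)$, so that $\dim H_j\le q\dim\mathcal X_j$. Choose an orthonormal basis whose last $\dim H_j$ vectors span $H_j$, for every $j$. The first $d-\dim H_j$ coordinates are constant on $\mathcal X_j$. Hence

$$h_i\le\sum_{j:\ i>d-\dim H_j}\log_2|\mathcal X_j|.$$

Summing over $i$ gives $U\le qU_q$, and Theorem 1(a) applies.

For the upper bound, assume $n=\dim\mathcal X\ge1$, and put $r_j=n^{1-j/(2q)}$ for $0\le j\le q$. Let $E_0=\operatorname{span}(\mathcal X-\mathcal X)$, and obtain $E_1,\dots,E_q$ from Theorem 2. With $B=cG\log d$,

$$\dim E_j\le r_j,\qquad\log_2|\mathcal X/E_j|\le B/r_j.$$

By Lemma 1 we may take $B\ge n=r_q^2$. An affine subspace of dimension $s$ contains at most $2^s$ binary vectors, because some $s$ coordinates determine its points. Therefore $\log_2|\mathcal X|\le B/r_q+r_q\le2B/r_q$.

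For $j<q$, let $\pi_j(x)$ be a fixed representative of $x+E_j$, and let $\pi_q(x)=x$. Put

$$\mathcal X_j=\{\pi_j(x)-\pi_{j-1}(x):x\in\mathcal X\},\qquad1\le j\le q.$$

Then $\mathcal X_j\subseteq E_{j-1}+E_j$, so $\dim\mathcal X_j\le2r_{j-1}$. Also $\log_2|\mathcal X_j|\le2B/r_j$: for $j<q$ count pairs of representatives, and for $j=q$ use $|\mathcal X_q|\le|\mathcal X|$.

The map $\pi_0$ is constant. After translating $\mathcal X_1$ by that constant, $\mathcal X\subseteq\sum_j\mathcal X_j$. The total cost is at most $4qBn^{1/(2q)}$, and Lemma 1 lets us replace $G$ by $\Gamma$. ∎

## C Proofs for the Examples

**Proof of Proposition 1.** Let $N=4^p=d/2$. For each $l=0,\dots,p$, take $N/4^l$ groups of $2^l$ coordinates, with all groups disjoint. This uses fewer than $d$ coordinates. Let $\mathcal X$ consist of the binary vectors supported within one group.

Order the unused coordinates first, and the rest by increasing $l$. There are $N/2^l$ coordinates at level $l$, each with $h_i\le2^l+\log_2d$. Thus $U\le N(p+1)+d\log_2d$, and Theorem 1(a) gives the bound on $\Gamma$.

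We claim that for $t\in[\sqrt N/2,N/2]$,

$$\dim E\le t\quad\Longrightarrow\quad\log_2|\mathcal X/E|\ge\frac N{8t}.\tag{5}$$

Choose $l\in\{0,\dots,p\}$ with $N/2^{l+2}<t\le N/2^{l+1}$. Modulo $E$, the unit vectors at level $l$ span at least $N/2^{l+1}$ dimensions. One of the $N/4^l$ groups therefore contains at least $2^{l-1}$ unit vectors that are independent modulo $E$. Their subset sums are arms in distinct translates of $E$, which proves (5).

Now take an optimal decomposition with dimensions $n_1\ge\dots\ge n_q$. For $0\le j\le q$, let $t_j$ be $\sum_{k>j}n_k$ clipped to $[\sqrt N/2,N/2]$. Since $\sum_kn_k\ge\dim\mathcal X\ge N$, we have $t_0=N/2$ and $t_q=\sqrt N/2$. Some $j$ therefore has $t_{j-1}/t_j\ge N^{1/(2q)}>1$. For this $j$,

$$\sum_{k>j}n_k\le t_j,\qquad t_{j-1}\le\sum_{k\ge j}n_k\le qn_j.$$

Apply (5) to $E=\sum_{k>j}\operatorname{span}(\mathcal X_k-\mathcal X_k)$. It gives

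$$U_q\ge n_j\sum_{k\le j}\log_2|\mathcal X_k|\ge n_j\log_2|\mathcal X/E|\ge\frac{Nt_{j-1}}{8qt_j}\ge\frac{d^{1+1/(2q)}}{24q}.\qquad∎$$

**Proof of Proposition 4.** For any ordering of the coordinates, $h_i\le\operatorname{rk}(\{\sigma_1,\dots,\sigma_i\})\log_2(d+1)$. The upper bound follows from Theorem 1(a) and (3).

For the lower bound, discard unused coordinates, which cost nothing when placed first. All remaining unit vectors are arms, so $A=A_{\mathfrak f}(\lambda)$ is invertible. Put

$$p_i=A_{ii}=\sum_x\lambda_xx_i,\qquad M=\max_{x\in\mathcal X}\sum_{i\in x}p_i^{-1/2}.$$

The $i$th coordinate of $A^{-1/2}\eta$ has variance $(A^{-1})_{ii}\ge1/p_i$. By down-closure, we may keep only the positive coordinates within any fixed arm. Hence $w(A^{-1/2}\mathcal X)\ge M/\sqrt{2\pi}$.

Order the coordinates so that $p_1\le p_2\le\cdots$. Then $\operatorname{rk}(\{1,\dots,i\})\le M\sqrt{p_i}$, and

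$$\operatorname{LO}(\mathcal X)\le M\sum_i\sqrt{p_i}=M\sum_x\lambda_x\sum_{i\in x}p_i^{-1/2}\le M^2.\qquad∎$$

**Proof of Proposition 2.** Put $m=\sqrt d$. We have $\operatorname{LO}(\mathcal X_0)=\sum_i\min\{i,m\}\ge dm/2$, so Proposition 4 gives the first claim.

Add the arms $(\mathbf 1\pm v)/2$, where $v$ ranges over the rows of a Hadamard matrix. The uniform design on these arms has $A=(\mathbf 1\mathbf 1^\top+I)/4\succeq I/4$, and is a limit of designs with full support. Hence

$$\gamma(\mathcal X)\le4w(\mathcal X)^2\le c\big(m\sqrt{\log d}+\sqrt{d\log d}\big)^2\le c\,d\log d.\qquad∎$$

**Proof of Proposition 5.** Complementation does not change $U$, so the lower bound follows from Proposition 2 and Theorem 1(a).

Put $m=\sqrt d$ and fix $\mathcal Y\subseteq\mathcal X$. The semi-bandit version of (2), with unit weights, gives a design whose marginals $p_i$ satisfy $\sum_{i\in y}1/p_i\le d+1$ for all $y\in\mathcal Y$. Since $|y|\ge d-m$, the nonnegative terms $1/p_i-1$ sum to at most $m+1$ over $y$. Also $|y\setminus y'|\le m$ for any two arms. Therefore

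$$\|A_{\rm semi}^{-1/2}(y-y')\|^2\le2(m+1)+2m\le6m.$$

The Gaussian maximal inequality gives $\gamma_{\rm semi}(\mathcal Y)\le12m\log|\mathcal Y|\le12m^2\log(d+1)$. ∎

## D Regret Bound Proof

**Proof of Theorem 4.** The perturbation satisfies $\|x-\tilde x\|\le1/\sqrt{dT}$. Hence $|(x-\tilde x)^\top\theta_*|\le1/\sqrt T$ and $\|\tilde x\|^2\le4d$.

**Good event.** Generate the noise from a separate independent sequence for each level. Whether a round enters $\Psi_\ell$, and which arm is then played, depends only on the available sets, the data at lower levels, and the arms already in $\Psi_\ell$. By induction over rounds, the entire design at level $\ell$ is determined by the noise at lower levels. Condition on that noise.

Fix a round and a level, omit the level subscript, and put $\varphi(x)=L^{-1}\tilde x$. As a function of $\tilde x$, this map is triangular. With $e_s=(x_s-\tilde x_s)^\top\theta_*$,

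$$\tilde x^\top(\hat\theta-\theta_*)=\varphi(x)^\top\Big(L^{-1}\sum_{s\in\Psi}\tilde x_s\eta_s+L^{-1}\sum_{s\in\Psi}\tilde x_se_s-\frac1dL^{-1}\theta_*\Big).$$

The first vector in parentheses is centered Gaussian with covariance at most $I$. The second has norm at most $(\sum_se_s^2)^{1/2}\le1$. The third has norm at most $\|\theta_*\|/\sqrt d\le1$.

Since $J\ge2$ and $u\ge1$, we have $2\|\varphi(x)\|\le\operatorname{CB}(x)/2$. Proposition 3 bounds the Gaussian contribution by $\operatorname{CB}(x)/2$, except with probability $\delta/(\bar\ell T)$. So, with probability at least $1-\delta$,

$$|\tilde x^\top(\hat\theta_\ell-\theta_*)|\le\operatorname{CB}_\ell(x)$$

for all arms, levels and rounds. Assume this event holds.

**Regret in one round.** Measure gaps using the means $\tilde x^\top\theta_*$, which changes the total regret by at most $2\sqrt T$. A best available arm is never deleted, and every arm surviving level $\ell$ has gap at most $4\epsilon_\ell$. All gaps are initially at most $\Delta_{\max}+2=2\epsilon_1$. Thus a round in $\Psi_\ell$ costs at most $8\epsilon_\ell$, and a round that passes every level costs at most $4/\sqrt T$.

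**Counting rounds.** Fix a level and put $\Lambda=\log(1+4d^2T)$. Each $L_{ii}^2$ starts at $1/d$ and never exceeds $V_{ii}\le1/d+4dT$. It is the ratio of two consecutive leading principal minors of $V$. By the matrix determinant lemma, adding an arm with $\varphi=L^{-1}\tilde x$ multiplies it by

$$\frac{1+\sum_{k\le i}\varphi_k^2}{1+\sum_{k<i}\varphi_k^2}\ge1.$$

If $\|\varphi\|>1$, the determinant of $V$ at least doubles. This happens at most $2d\Lambda$ times.

Otherwise $\log L_{ii}^2$ increases by at least $\varphi_i^2/2$. Since the played arm has $\operatorname{CB}_\ell(x)>\epsilon_\ell$, the potential $\sum_i(b_i+u)\log L_{ii}^2$ increases by more than $\epsilon_\ell^2/(16J)$. By (1), its total increase is at most $\Lambda W$, where $W=3U(\widetilde{\mathcal X})+du$. The number $n_\ell$ of these rounds therefore satisfies

$$n_\ell\le16J\Lambda W/\epsilon_\ell^2.\tag{6}$$

**Minimax regret.** Using (6), Cauchy–Schwarz and $\sum_\ell n_\ell\le T$,

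$$\mathcal R_T\le\sum_\ell8\epsilon_\ell(n_\ell+2d\Lambda)+6\sqrt T\le32\sqrt{J\bar\ell\Lambda WT}+16d\Lambda(\Delta_{\max}+2)+6\sqrt T.$$

Theorem 1 gives $W=\widetilde O(\Gamma(\mathcal X)+d\log(2/\delta))$, which proves the first bound.

**Gap-dependent regret.** For binary arms there is no perturbation. Levels with $8\epsilon_\ell<\Delta_{\min}$ incur no regret. Over the other levels, (6) and a geometric sum give $\sum_\ell8\epsilon_\ell n_\ell\le cJ\Lambda W/\Delta_{\min}$. Rounds that pass every level incur regret only if $\Delta_{\min}\le4/\sqrt T$, and then their total cost is at most $4\sqrt T\le16/\Delta_{\min}$. The rounds with $\|\varphi\|>1$ are bounded as before. ∎
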